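# On the Data Complexity of Relational Credal Networks with Partially Shared Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relational credal network attaches imprecise probabilities to relations, and its meaning depends on which ground atoms must share a probability value. Cozman and Mauá showed that data complexity is $\mathsf{NP}^{\mathsf{PP}}$-complete when nothing is shared. We extend their theorem to a dichotomy, keeping their setting of function-free first-order definitions, freely available sharp assessments, and unary domain size. A parameter may now be indexed by any subset of the arguments of a relation, may govern several relations, and may range over any fixed compact semialgebraic set. Suppose some imprecise parameter is indexed by at least one argument. Data complexity is then $\mathsf{NP}^{\mathsf{PP}}$-complete if every indexed parameter generates a polytope on a domain of two individuals. Otherwise it is complete for $\exists\mathbb{R}^{\Sigma}$, the class given by the existential theory of the reals with summation. The second case arises already for a binary relation whose probability lies in an interval and depends only on its first argument. With an additive tolerance written in binary, the $\mathsf{NP}^{\mathsf{PP}}$ upper bound holds in both cases.

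**Keywords.** Credal networks, Relational logic, Data complexity, Parameter sharing, Existential theory of the reals.

## 1 Introduction

A relational credal network describes a population through logical definitions and imprecise assessments such as $\mathbb{P}(\mathsf{calls}(x,y))\in[1/4,3/4]$. Cozman and Mauá [8, 9] identified two readings of this assessment. In the *decoupled* reading each pair of individuals has its own probability, while in the *coupled* reading one probability serves all pairs. Their main results state that data complexity is $\mathsf{NP}^{\mathsf{PP}}$-complete in the first case [8, Theorem 4] and $\mathsf{PP}$-complete in the second [8, Theorem 5]. (The proof of the second result places each parameter at an endpoint of its interval.)

Other readings are just as natural. Each person may have a propensity to call that does not depend on who is called. Or each person may be at least as likely to drink as to smoke, with both probabilities unknown. One might guess that a semantics lying between the coupled and the decoupled ones has complexity between $\mathsf{PP}$ and $\mathsf{NP}^{\mathsf{PP}}$. We show that the guess fails unless the existential theory of the reals is in $\mathsf{NP}^{\mathsf{PP}}$.

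We consider parameters that are indexed by some of the arguments of their relations and that range independently over fixed compact semialgebraic sets. We classify every such sharing scheme in which some imprecise parameter has at least one index. If the indexed parameters generate polytopes, data complexity is $\mathsf{NP}^{\mathsf{PP}}$-complete; Theorem 4 of [8] is a special case. If any of them does not, data complexity is $\exists\mathbb{R}^{\Sigma}$-complete. We also show that the extra difficulty concerns exact inference only: with polynomially many digits of accuracy, the $\mathsf{NP}^{\mathsf{PP}}$ bound extends to all these schemes.

Section 2 collects background, and Section 3 introduces sharing schemes. Section 4 proves a hardness theorem for polynomials over convex sets. Section 5 contains the main results.

## 2 Relational credal networks and the theory of the reals

We use the syntax of [8]. A network has finitely many relations, arranged in a directed acyclic graph. A *root* relation carries a probabilistic assessment. Every other relation carries a logical assessment $X(x_1,\dots,x_k)\Leftrightarrow F$, where $F$ is a function-free first-order formula that may mention parents of $X$ and named individuals. The domain is $\{1,\dots,N\}$, with $N$ in unary.

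A query $Q$ assigns a value to a ground atom, and evidence $\mathbf{E}$ is a conjunction of such assignments. Given a rational $\gamma$, we must decide whether $\overline{\mathbb{P}}(Q|\mathbf{E})>\gamma$. The supremum is taken over the measures in the credal set that give $\mathbf{E}$ positive probability, and the answer is NO if there are none. So the answer is YES exactly when some measure in the credal set satisfies

$$\mathbb{P}(Q\wedge\mathbf{E})-\gamma\,\mathbb{P}(\mathbf{E})>0. \tag{1}$$

In *data complexity* the network is fixed and the input is $(N,Q,\mathbf{E},\gamma)$. The truth values of $Q$ and $\mathbf{E}$ are then computed from the ground roots by a circuit that can be built in polynomial time. The data complexity of a family of networks is complete for a class when every network in the family gives a problem in the class, and some network gives a hard one. All reductions are polynomial-time many-one reductions.

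The class $\mathsf{NP}^{\mathsf{PP}}$ is the familiar home of inference with finitely generated credal sets, both in propositional networks [10] and in open-world probabilistic databases [6]. It has the complete problem E-MAJSAT [13]: given a Boolean formula $\phi(v,w)$, decide whether some $v$ makes $\phi$ true for more than half of the assignments $w$. Recall that a $\mathsf{PP}$ oracle can simulate a $\#\mathsf{P}$ oracle.

We need a second class, introduced by Bläser, Dörfler, Liśkiewicz and van der Zander [4]. A *$\Sigma$-term* is built from $0$, $1$ and real variables by addition, subtraction, multiplication, and summations $\sum_{e\in\{0,1\}}$. A *$\Sigma$-sentence* asserts that a Boolean combination of comparisons between $\Sigma$-terms has a real solution. The class $\exists\mathbb{R}^{\Sigma}$ consists of the problems reducible to the truth of $\Sigma$-sentences. Without summations one obtains $\exists\mathbb{R}$. We have [4]

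$$\mathsf{NP}^{\mathsf{PP}}\cup\exists\mathbb{R}\subseteq\exists\mathbb{R}^{\Sigma}\subseteq\mathsf{PSPACE}.$$

A recent preprint places $\exists\mathbb{R}$ in the counting hierarchy [15], but we know of no proof that it lies in $\mathsf{NP}^{\mathsf{PP}}$. Shared parameters are known to cause $\exists\mathbb{R}$-completeness in Markov models that are given as input [11].

Throughout, a *semialgebraic* set is one defined by a Boolean combination of polynomial inequalities with rational coefficients. We use three standard facts.

- **(F1)** Real quantifiers can be effectively eliminated. Existential sentences in a fixed number of variables, with polynomials given by full lists of coefficients, are decidable in polynomial time [2].
- **(F2)** A semialgebraic function on $\mathbb{R}^n$ is analytic on a dense open set with finitely many connected components [5].
- **(F3)** Let $Z\subseteq\mathbb{R}^n$ be defined by a conjunction of $s$ equations and weak inequalities, of degree at most $D$, with integer coefficients of at most $\tau$ bits. For a fixed polynomial $L=L(n,s,D,\tau)$, the ball of radius $2^{2^L}$ about the origin meets $Z$ if $Z$ is nonempty, and contains $Z$ if $Z$ is bounded [3].

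## 3 A Framework for Parameter Sharing

A *parameter* $\theta$ has an arity $d\ge0$ and a *range* $\Theta\subseteq[0,1]^k$ that is nonempty, compact and semialgebraic. It governs $k$ root relations, each of arity at least $d$, through the assessments

$$\mathbb{P}\big(X_j(\bar x,\bar y_j)=1\big)=\theta_j(\bar x)\quad(j=1,\dots,k),\qquad\theta(\bar x)\in\Theta. \tag{2}$$

Here $\bar x$ lists $d$ arguments, which we write first for convenience, and $\bar y_j$ lists the remaining arguments of $X_j$. Every root is governed by exactly one parameter.

Given a domain, choose a point $\theta(\bar a)\in\Theta$ freely for each parameter and each tuple $\bar a$ of $d$ individuals. Taking the ground roots to be independent, we obtain a Bayesian network. The credal set is the convex hull of the resulting measures. As (1) is linear, it suffices to test it on these Bayesian networks.

A parameter is *global* if $d=0$ and *indexed* otherwise. It is *imprecise* if its range has more than one point. The coupled semantics uses global parameters, and the decoupled semantics indexes each parameter by all arguments of its relation.

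For an illustration, take $\mathsf{calls}(x,y)$ with range $[1/4,3/4]$ and $N=2$. Consider the event that exactly one of $\mathsf{calls}(1,1)$ and $\mathsf{calls}(1,2)$ holds, while both $\mathsf{calls}(2,1)$ and $\mathsf{calls}(2,2)$ hold. Its upper probability is $27/128$ for $d=0$, $36/128$ for $d=1$, and $45/128$ for $d=2$. The middle value requires $\theta(1)=1/2$, so endpoints do not suffice.

The *type* of a parameter records $d$, $\Theta$, and the arities of its relations. A *scheme* is a finite set of types. A network *follows* a scheme if each of its parameters either has a type in the scheme or is a sharp rational assessment. The data complexity of a scheme is that of the networks following it.

The *block* of $\theta(\bar a)$ is the set of ground atoms that it governs. Each point of $\Theta$ induces a product distribution on the block. Let $\mathbb{K}_\theta$ be the convex hull of these distributions when $N=2$. We call the parameter, and its type, *flat* if $\mathbb{K}_\theta$ is a polytope, and *curved* otherwise.

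The set $\mathbb{K}_\theta$ is compact and semialgebraic, by Carathéodory's theorem and (F1). Flatness is decidable by (F1), since the semialgebraic set of extreme points is finite exactly when all its points are isolated.

Suppose for instance that $\theta$ governs one relation and ranges over $[\alpha,\beta]$, with $\alpha<\beta$. If $d$ equals the arity of the relation, then $\mathbb{K}_\theta$ is a segment and $\theta$ is flat. If $d$ is smaller, the block has at least two atoms. Then $\mathbb{K}_\theta$ maps linearly onto the convex hull of the arc $\{(t,t^2):t\in[\alpha,\beta]\}$, and $\theta$ is curved. Linear constraints can also produce curvature. If $d=1$ and $\theta$ governs two unary relations subject only to $\theta_1\le\theta_2$, a parabola appears on the face $\theta_1=\theta_2$.

Flatness on two individuals controls all domains:

**Lemma 1** *If $\theta$ is flat, there is a finite set $V\subseteq\Theta$ of points with algebraic coordinates such that, for every $N$, every block distribution is a convex combination of those induced by $V$.*

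*Proof.* Let $V$ consist of the points of $\Theta$ that induce vertices of $\mathbb{K}_\theta$. Distinct points induce distinct distributions, so $V$ is finite. It is also semialgebraic, so its coordinates are algebraic.

Call $j$ *repeated* if $X_j$ has arity larger than $d$. For such $j$, both $\theta_j$ and $\theta_j^2$ are linear functions of the block distribution at $N=2$. The convex hull of the points $(\theta_j,\theta_j^2)$ is therefore a polytope, and each of these points is extreme in it. Hence $\theta_j$ takes finitely many values.

Fix possible values $w_j$ for the repeated coordinates, and let $\Theta_w$ be the corresponding part of $\Theta$. The sum of $(\theta_j-w_j)^2$ over repeated $j$ extends to a nonnegative affine function on $\mathbb{K}_\theta$. Its zero set is a face, and the vertices of this face are induced by $V\cap\Theta_w$. So, for each point of $\Theta_w$, the distribution of the atoms with non-repeated $j$ is a convex combination of those induced by $V\cap\Theta_w$. For any $N$, the block distribution is the product of this distribution and a factor that depends only on $w$ and $N$. The same convex combination thus works for every $N$. □

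## 4 Polynomials over Convex Sets

The left side of (1) is affine in the distribution of each block. To encode a $\Sigma$-sentence we must therefore simulate polynomials of high degree with blocks that vary independently and that each appear only linearly. We show that any curvature makes this possible. Curvature plays a similar role in the work of Miltzow and Schmiermann [14]; there, however, one can impose equations between variables, and here we cannot.

A *succinct polynomial* is an expression

$$P=\frac1q\sum_{\omega\in\{0,1\}^\nu}a(\omega)M_\omega,$$

where $q$ is a positive integer, and a given circuit maps $\omega$ to an integer $a(\omega)$ and a monomial $M_\omega$ of degree at most $D$, with $D$ in unary. Write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. An upper bound on $\|P\|$ can be computed in polynomial time.

Every $\Sigma$-term can be written as a succinct polynomial with $q=1$. Give $\omega$ one bit for each addition, subtraction and summation. These bits select a product in the expansion of the term, and we set $a(\omega)=0$ unless all unused bits are zero. By the same kind of expansion we can add, multiply and homogenize succinct polynomials, and substitute rational affine functions for their variables.

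We first reduce a sentence to one strict inequality. The repeated squaring used here is a standard device for $\exists\mathbb{R}$; see Schaefer and Štefankovič [17, 18].

**Lemma 2** *Fix an integer $B\ge1$. From a $\Sigma$-sentence one can compute in polynomial time a succinct polynomial $F$, in some number $m$ of variables, such that: if the sentence is true, then $F>0$ somewhere in $[-1,1]^m$; if it is false, then $F\le0$ throughout $[-B,B]^m$.*

*Proof.* Rewrite the sentence using only $\wedge$, $\vee$, and comparisons $T=0$ and $T>0$. Replace each $T>0$ by $Tv^2-1=0$ with a fresh variable $v$. Square the left side of each equation, and then replace $\wedge$ by addition and $\vee$ by multiplication. This gives a $\Sigma$-term $H(z)$ that has a real zero exactly when the sentence is true. By (F3), we can compute a polynomially bounded $L$ such that, if $H$ has a zero, it has one of norm at most $2^{2^L}$.

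Let $D$ bound the degree of $H$, let $\tilde H(z_0,z)=z_0^DH(z/z_0)$, and put

$$S(w,z)=\tilde H(w_L,z)^2+(2w_0-1)^2+\sum_{i<L}(w_{i+1}-w_i^2)^2 .$$

A zero of $S$ has $w_L=2^{-2^L}$. Thus $S$ has a zero with all coordinates in $[-1,1]$ if the sentence is true, and has no real zero otherwise. In the latter case, consider the set of $(w,z,v)$ with $vS(w,z)=1$ and with all coordinates of $w,z$ in $[-B,B]$. This set is bounded. So (F3) gives a polynomially bounded $\ell$, computable from the description of $S$, such that $S\ge2^{-2^\ell}$ on the box whenever the sentence is false.

Now take fresh variables $y_0,\dots,y_\ell$ and define

$$R(y)=\Big(\frac{y_\ell}{16B}\Big)^2-\Big(y_0-\frac14\Big)^2-\sum_{i<\ell}(y_{i+1}-y_i^2)^2 .$$

This is positive at the point with coordinates $a_i=4^{-2^i}$. Suppose that $R(y)>0$ at a point of $[-B,B]^{\ell+1}$, and let $e=|y_\ell|/(16B)\le1/16$. Each subtracted square is less than $e^2$. By induction $|y_i-a_i|\le4e$, because

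$$|y_{i+1}-a_{i+1}|\le e+4e(2a_i+4e)\le4e.$$

Hence $16e\le|y_\ell|\le a_\ell+4e$, and so $R(y)\le e^2\le2^{-2^\ell}$. The polynomial $F=R-S$ has the required properties. □

For a nonempty list $\mathbf u=(u_1,\dots,u_n)$ of points in the plane, let $\bar{\mathbf u}$ be its mean, and let $\operatorname{Var}\mathbf u=\frac1n\sum_i|u_i-\bar{\mathbf u}|^2$. The next lemma gives a polynomial that detects, from means alone, whether lists are spread out. Its first step is a rational version of Klee's characterization of polytopes by planar projections [12].

**Lemma 3** *Let $K$ be a compact convex semialgebraic set that is not a polytope. There are an image $C\subseteq[-1,1]^2$ of $K$ under a rational linear map, a rational polynomial $\Pi$ in two points of the plane, and rationals $\kappa>0$ and $t_0<t_1$, such that:*

*(a) any two nonempty lists $\mathbf u,\mathbf v$ of points of $C$ satisfy $\Pi(\bar{\mathbf u},\bar{\mathbf v})\ge\kappa(\operatorname{Var}\mathbf u+\operatorname{Var}\mathbf v)$;*

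*(b) for each $t\in[t_0,t_1]$ there are $u,v\in C$ such that $\Pi(u,v)=0$ and $u$ has first coordinate $t$.*

*Proof.* We start by finding a curved arc. The function $h(a)=\min_{p\in K}\langle a,p\rangle$ is concave and semialgebraic. Wherever it is differentiable, its gradient is the minimizing point. Suppose its Hessian vanished on the dense open set given by (F2). The gradient would take only finitely many values $p_i\in K$ there. By continuity we would have $h(a)=\min_i\langle a,p_i\rangle$ everywhere, and $K$ would be a polytope.

So there are rational vectors $a,a'$ such that $g(s)=h(a-sa')$ is analytic near $0$, with $g''<0$. After scaling both vectors by a small positive rational, the set $C=\{(\langle a',p\rangle,\langle a,p\rangle):p\in K\}$ lies in $[-1,1]^2$. We have $g(s)=\min_{(t,y)\in C}(y-st)$, and for $s$ near $0$ the minimum is attained at $(-g'(s),\,g(s)-sg'(s))$. These points form the graph of an analytic function $f$ on an open interval $I$. Since $f'(-g'(s))=s$, we have $f''>0$. The graph lies in $C$, and $C$ lies on or above all its tangents.

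The graph is part of the boundary of $C$, so some nonzero integer polynomial $G(t,y)$ vanishes on it. Choose $G$ of least degree. It must involve $y$, so by minimality $\partial G/\partial y$ is nonzero at some point $o$ of the graph. Changing the sign of $G$ if needed, assume the derivative is positive there. Take an open rectangle $U=I'\times J$ around $o$ such that the closure of $I'$ is a compact subset of $I$, $f(I')\subseteq J$, and $\partial G/\partial y\ge\kappa_1>0$ on $U$. Then

$$G(t,y)\ge\kappa_1\,(y-f(t))\qquad\text{for }(t,y)\in C\cap U. \tag{3}$$

For $t\in I'$ and $u'=(t',y')\in C$, let $\ell_t(u')=y'-f(t)-f'(t)(t'-t)$ be the height of $u'$ above the tangent at $t$. We claim that, for a constant $\kappa_2>0$,

$$\ell_t(u')\ge\kappa_2\,|u'-(t,f(t))|^2. \tag{4}$$

Choose $\lambda,\mu>0$ such that the closed $\lambda$-neighborhood of $I'$ lies in $I$ and $f''\ge2\mu$ on it. If $|t'-t|\le\lambda$, then $y'\ge f(t')$ gives $\ell_t(u')\ge\mu(t'-t)^2$. Otherwise the tangent at $t+\lambda$ or at $t-\lambda$ gives $\ell_t(u')\ge\mu\lambda^2$. As $C$ is bounded, in both cases $(t'-t)^2$ is at most a constant times $\ell_t(u')$. The same follows for $(y'-f(t))^2$, because $|y'-f(t)|\le\ell_t(u')+|f'(t)||t'-t|$, and $\ell_t(u')$ and $f'(t)$ are bounded. This proves (4).

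Let $\mathbf u$ be a list in $C$ whose mean $(t,y)$ lies in $U$. Averaging (4) over the list gives $y-f(t)\ge\kappa_2\operatorname{Var}\mathbf u$. Together with (3), for a positive rational $\kappa\le\kappa_1\kappa_2$ we obtain

$$G(\bar{\mathbf u})\ge\kappa\operatorname{Var}\mathbf u\qquad\text{whenever }\bar{\mathbf u}\in U. \tag{5}$$

Outside $U$ the polynomial $G$ may be negative, and we use the second point to deal with this. Take a rational $\rho>0$ such that the disc of radius $3\rho$ about $o$ lies in $U$ and does not contain the whole graph. Take a rational point $c$ with $|c-o|<\rho/2$. For a positive integer $M$, let

$$\Pi(u,v)=G(u)+G(v)+M\big(|u-c|^2+|v-c|^2-\rho^2\big)^2 .$$

If both means lie in $U$, then (a) follows from (5). Otherwise the last term is at least $9M\rho^4$. Since $G$ and the variances are bounded on $C$, a large enough $M$ gives (a) in this case too.

Finally, let $u$ be any point of the graph with $|u-c|<\rho/2$. The first coordinates of these points cover an open interval. As $v$ moves along the graph from $o$ to a point outside the disc, $|u-c|^2+|v-c|^2$ goes from below $\rho^2$ to above it. Where it equals $\rho^2$ we have $\Pi(u,v)=0$. This proves (b). □

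A polynomial in several points is *multiaffine* if it is affine in each point separately. We make polynomials multiaffine through the classical polar form [16]. Let $P$ have degree at most $D$ in $m$ points of the plane, and let $n\ge2D$. Replace the $j$th point by a list $\mathbf u_j$ of $n$ copies, and draw independent uniform permutations $\sigma_1,\dots,\sigma_m$ of $\{1,\dots,n\}$. In each monomial, read the $r$th factor belonging to point $j$ from copy $\sigma_j(r)$. Let $P^\flat$ be the expected value of the result.

The polynomial $P^\flat$ is multiaffine in the $mn$ copies, and it agrees with $P$ on constant lists. It is succinct if $P$ is: append codes of the permutations to $\omega$, give invalid codes coefficient zero, and multiply $q$ by $(n!)^m$.

**Lemma 4** *If all copies lie in $[-1,1]^2$, then*

$$\big|P^\flat(\mathbf u_1,\dots,\mathbf u_m)-P(\bar{\mathbf u}_1,\dots,\bar{\mathbf u}_m)\big|\le\frac{2D\,3^D}{n}\,\|P\|\sum_j\operatorname{Var}\mathbf u_j .$$

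*Proof.* By linearity it suffices to treat a monomial with coefficient one. Both of its values are products over $j$ of numbers in $[-1,1]$, so the error is at most the sum of the errors of these factors. We may thus assume $m=1$.

Write $u_i=\bar{\mathbf u}+\delta_i$ and expand the monomial according to the set $A$ of factors that are taken from the $\delta_i$. The empty set contributes the value at the mean. A singleton contributes zero, as $\sum_i\delta_i=0$.

Let $|A|=s\ge2$, and condition on the copies used by all but one of the factors in $A$. The conditional expectation of the remaining $\delta_i$ is $-1/(n-s+1)$ times the sum of the other $s-1$ vectors. This yields $s-1$ products. Each contains two coordinates of a single, uniformly chosen $\delta_i$, along with $s-2$ factors bounded by $2$ and other factors bounded by $1$. The contribution of $A$ is therefore at most

$$\frac{s-1}{n-s+1}\,2^{s-2}\operatorname{Var}\mathbf u\le\frac{2D}{n}\,2^s\operatorname{Var}\mathbf u$$

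in absolute value. To finish, note that $\sum_A2^{|A|}\le3^D$. □

The error in Lemma 4 is of the same order as the penalty in Lemma 3, so the penalty can absorb all of it.

**Theorem 1** *Let $K$ be a compact convex semialgebraic set that is not a polytope, and let $C$ be as in Lemma 3. From a $\Sigma$-sentence one can compute in polynomial time a succinct multiaffine polynomial $\Phi$ that is positive at some tuple of points of $C$ if and only if the sentence is true.*

*Proof.* Let $x(u)$ be the increasing affine function of the first coordinate of $u$ that maps $[t_0,t_1]$ onto $[-1,1]$. Let the integer $B\ge1$ bound $|x(u)|$ on $C$. Take $F$ from Lemma 2, and put $P(u_1,\dots,u_m)=F(x(u_1),\dots,x(u_m))$.

Let $D$ and $D_0$ bound the degrees of $P$ and $\Pi$. Choose a polynomially bounded $n\ge2\max(D,D_0)$ and a rational $\delta>0$ of polynomial length such that

$$2D_03^{D_0}\|\Pi\|/n\le\kappa/2,\qquad\delta\,3^D\|P\|\le\kappa/2 .$$

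On $2m$ lists of $n$ points each, define

$$\Phi=\delta P^\flat(\mathbf u_1,\dots,\mathbf u_m)-\sum_{j=1}^m\Pi^\flat(\mathbf u_j,\mathbf v_j).$$

For lists in $C$, Lemmas 3(a) and 4 give

$$\Pi^\flat(\mathbf u_j,\mathbf v_j)\ge\frac\kappa2(\operatorname{Var}\mathbf u_j+\operatorname{Var}\mathbf v_j),\qquad\delta P^\flat\le\delta P(\bar{\mathbf u}_1,\dots,\bar{\mathbf u}_m)+\frac\kappa2\sum_j\operatorname{Var}\mathbf u_j .$$

Hence

$$\Phi\le\delta P(\bar{\mathbf u}_1,\dots,\bar{\mathbf u}_m). \tag{6}$$

If the sentence is false, the right side is never positive. If it is true, take $\xi\in[-1,1]^m$ with $F(\xi)>0$. Lemma 3(b) provides $u_j,v_j\in C$ with $x(u_j)=\xi_j$ and $\Pi(u_j,v_j)=0$. On the corresponding constant lists, $\Phi=\delta F(\xi)>0$. □

## 5 The Complexity of Sharing Schemes

We now show that one fixed network can maximize any succinct multiaffine polynomial, with the polynomial described by the evidence. The network guesses a computation with fair coins and conditions on its correctness, an idea used for Bayesian networks by Cozman [7].

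**Lemma 5** *Let $\theta$ be an indexed parameter, and let $C$ be the image of $\mathbb{K}_\theta$ under a rational linear map. There is a fixed network, whose roots are governed by $\theta$ or have probability $1/2$, with the following property. From a succinct multiaffine polynomial $\Phi$ in $n$ points one can compute in polynomial time $N$, $Q$, $\mathbf{E}$ and a rational $\lambda>0$ such that*

$$\overline{\mathbb{P}}(Q|\mathbf{E})=\frac12+\lambda\max_{C^n}\Phi .$$

*Proof.* Let the block of $\theta$ have $b$ atoms when $N=2$. Write the linear map as $p\mapsto\mathbb{E}_p[\Lambda]$, where $\Lambda$ is a rational vector-valued function on $\{0,1\}^b$. Let $q_0$ be a common denominator of its values. With $\Phi=q^{-1}\sum_\omega a(\omega)M_\omega$, define the integer

$$T(x_1,\dots,x_n,\omega)=q_0^D\,a(\omega)\,M_\omega(\Lambda(x_1),\dots,\Lambda(x_n)),$$

and compute $\mu$ such that $|T|\le2^\mu$.

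Suppose the $x_i$ are drawn independently from distributions $p_i$. Let $\omega$ and $z\in\{0,\dots,2^{\mu+1}-1\}$ be drawn with further fair coins. As $\Phi$ is multiaffine, the test $z<2^\mu+T$ succeeds with probability

$$\frac12+\lambda\,\Phi\big(\mathbb{E}_{p_1}[\Lambda],\dots,\mathbb{E}_{p_n}[\Lambda]\big),\qquad\lambda=q\,q_0^D\,2^{-\nu-\mu-1}. \tag{7}$$

Build a circuit of NOR gates for this test.

Next we describe the network. Define unary relations $B_1(x),\dots,B_b(x)$ to be equivalent to the atoms $X_j(x,\dots,x,\bar c)$, where $x$ fills the first $d$ positions and $\bar c$ runs over tuples of the individuals $1$ and $2$. For different individuals $i$, the vectors $(B_1(i),\dots,B_b(i))$ belong to different blocks. Their distributions therefore range independently over the distributions that generate $\mathbb{K}_\theta$.

Add roots $B_0(x)$, $\mathsf{val}(x)$, $\mathsf{wire}(x,y)$ and $\mathsf{read}_0(x,y),\dots,\mathsf{read}_b(x,y)$, all with probability $1/2$. Impose

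$$\mathsf{gate}(x)\Leftrightarrow\neg\exists y:\Big[\big(\mathsf{wire}(x,y)\wedge\mathsf{val}(y)\big)\vee\bigvee_{r=0}^b\big(\mathsf{read}_r(x,y)\wedge B_r(y)\big)\Big],$$

$$\mathsf{ok}\Leftrightarrow\forall x:\big(\mathsf{val}(x)\leftrightarrow\mathsf{gate}(x)\big).$$

Take $N\ge2$ large enough to index the $n$ points, the coins and the gates. The evidence fixes every grounding of $\mathsf{wire}$ and $\mathsf{read}_r$ so as to describe the circuit. The bits of $x_i$ are read from $B_1(i),\dots,B_b(i)$, the coins are read from $B_0$, and spare individuals act as gates without inputs. The evidence also sets $\mathsf{ok}$ to true. The query sets $\mathsf{val}$ to true at the output gate.

As the circuit is acyclic, each value of its inputs admits exactly one interpretation of $\mathsf{val}$ that satisfies $\mathsf{ok}$. That interpretation has probability $2^{-N}$. So $\mathbf{E}$ has positive probability, conditioning on it leaves the distribution of the inputs unchanged, and $\mathbb{P}(Q|\mathbf{E})$ equals (7). Since (7) is affine in each $p_i$, its maximum over the generating distributions equals its maximum over $\mathbb{K}_\theta^n$. □

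This brings us to the dichotomy.

**Theorem 2** *Consider a scheme that contains an imprecise indexed type. Its data complexity is*

- *$\mathsf{NP}^{\mathsf{PP}}$-complete if all its indexed types are flat;*
- *$\exists\mathbb{R}^{\Sigma}$-complete otherwise.*

*In both cases hardness holds with $\gamma=1/2$, for a network with a single imprecise parameter.*

*Proof.* We begin with membership in $\exists\mathbb{R}^{\Sigma}$, which holds for every network. Introduce real variables for the coordinates of all ground parameters, constrained to lie in their ranges. Let $t_i$ be the variable that gives the probability of the $i$th ground root. Take a circuit of bounded fan-in that computes $Q\wedge\mathbf{E}$ and $\mathbf{E}$. The left side of (1) equals

$$\sum_x\sum_g\big(g_{Q\wedge\mathbf{E}}-\gamma g_{\mathbf{E}}\big)\,\chi(x,g)\prod_i\big(x_it_i+(1-x_i)(1-t_i)\big).$$

Here $x$ and $g$ run over truth values of ground roots and gates, and $\chi$ is a product of constant-size polynomials that indicate whether each gate is correct. After clearing the denominator of $\gamma$, this is a $\Sigma$-term of polynomial size.

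If some indexed type is curved, apply Theorem 1 to $\mathbb{K}_\theta$ and then apply Lemma 5. This proves $\exists\mathbb{R}^{\Sigma}$-hardness.

Now suppose all indexed types are flat. The left side of (1) is affine in each block distribution, so by Lemma 1 we may restrict each indexed ground parameter to its finite set $V$. Guess these choices. Introduce variables $z_1,\dots,z_r$ for the coordinates of the global parameters (including sharp assessments) and of the points in the sets $V$. The number $r$ is fixed, and $z$ ranges over a fixed semialgebraic set.

Each truth assignment to the ground roots now has probability $\prod_iz_i^{a_i}(1-z_i)^{b_i}$, and there are polynomially many possible exponent vectors. For each vector, a $\#\mathsf{P}$ oracle counts the assignments that have these exponents and satisfy $\mathbf{E}$, and likewise for $Q\wedge\mathbf{E}$. We thus obtain the left side of (1) as an explicit polynomial in $z$, and we decide (1) in polynomial time by (F1). Hence the problem is in $\mathsf{NP}^{\mathsf{PP}}$.

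Finally, every imprecise indexed type gives $\mathsf{NP}^{\mathsf{PP}}$-hardness. The probability of some atom in its block maps $\mathbb{K}_\theta$ onto an interval $C=[\alpha,\beta]$ with algebraic endpoints $\alpha<\beta$. Given an E-MAJSAT formula $\phi(v,w)$ with $v\in\{0,1\}^n$, put

$$f(v)=2\big(\#\{w:\phi(v,w)\}-\#\{w:\neg\phi(v,w)\}\big)-1 .$$

The maximum of $f$ is at least $1$ on YES instances and at most $-1$ on NO instances. The multilinear extension $\tilde f$ is a succinct polynomial, and its gradient on $[-1,2]^n$ is at most exponential in the input size.

Compute a rational affine function $\psi$ such that $\psi(\alpha)$ and $\psi(\beta)$ approximate $0$ and $1$, and let $\Phi(u)=\tilde f(\psi(u_1),\dots,\psi(u_n))$. Polynomially many digits suffice to bring $\Phi$ within $1/2$ of the corresponding value of $f$ at every corner of $C^n$. As $\Phi$ is multiaffine, its maximum is attained at a corner. Lemma 5 now gives $\overline{\mathbb{P}}(Q|\mathbf{E})\ge(1+\lambda)/2$ on YES instances, and $\overline{\mathbb{P}}(Q|\mathbf{E})\le(1-\lambda)/2$ on NO instances. □

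The last reduction starts from unrestricted formulas, whereas the one in [8] starts from formulas in 3CNF. This matters at threshold $1/2$, because Akmal and Williams have since shown that majority satisfiability for 3CNF is polynomial [1].

For interval assessments, Theorem 2 and the examples in Section 3 give a simple rule.

**Corollary 1** *Suppose each type in a scheme governs one relation and ranges over a rational interval, and some imprecise type is indexed. Data complexity is $\mathsf{NP}^{\mathsf{PP}}$-complete if every imprecise type is indexed by all or by none of the arguments of its relation. Otherwise it is $\exists\mathbb{R}^{\Sigma}$-complete.*

The first case contains Theorem 4 of [8]. It extends that theorem to every prescribed nondegenerate interval, and to networks that mix decoupled parameters with coupled ones ranging over whole intervals. If no indexed type is imprecise, our membership argument needs no guess and gives $\mathsf{P}^{\mathsf{PP}}$. This is the setting of Theorem 5 in [8], which we do not refine here.

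The hard instances in the curved case are delicate. By (6) and the proof of Lemma 2, their upper probability exceeds $1/2$ by at most $\lambda\delta2^{-2^\ell}$. This suggests allowing a tolerance. In the *gap problem* the input also contains a rational $\varepsilon\in(0,1]$, written in binary. We must accept if $\overline{\mathbb{P}}(Q|\mathbf{E})>\gamma+\varepsilon$, and reject if the exact problem with threshold $\gamma$ has answer NO. Rounding parameters to polynomially many binary places does not give an obvious solution, because $\mathbb{P}(\mathbf{E})$ may come arbitrarily close to zero.

**Theorem 3** *For every fixed network with parameters of the form (2), the gap problem can be solved in $\mathsf{NP}^{\mathsf{PP}}$. Every scheme with an imprecise indexed type has a network whose gap problem is $\mathsf{NP}^{\mathsf{PP}}$-hard.*

*Proof.* For hardness, take $\gamma=1/2$ and $\varepsilon=\lambda/4$ in the last reduction of Theorem 2.

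For membership, we first bound how small the parameters need to be. Suppose a choice $t$ of ground parameters makes $\mathbb{P}(Q\wedge\mathbf{E})-(\gamma+\varepsilon)\mathbb{P}(\mathbf{E})$ positive. Record the signs at $t$ of this polynomial, of the polynomials defining the ranges, and of every $t_i$ and $1-t_i$. Write each strict condition $\pm T>0$ as $\pm Tv^2=1$ with a fresh $v$. By (F3), the resulting system of equations has a solution of norm at most $2^{2^L}$, with $L$ polynomially bounded. So we may assume that every nonzero $t_i$ and $1-t_i$ is at least $2^{-2^{L+1}}$.

Let $n$ be the number of ground roots. Take the least integer $r$ with $2^{n+3-r}\le\varepsilon$, and let $\eta=2^{-r}$. A *float* is a number $m2^{-e}$, where $m$ and $e$ are integers of polynomial binary length. For each coordinate of each ground parameter, guess nonnegative floats $a_{i1},a_{i0}$. Then check that the range of that parameter contains a point with

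$$a_{i1}\le t_i\le(1+\eta)a_{i1},\qquad a_{i0}\le1-t_i\le(1+\eta)a_{i0} \tag{8}$$

in all its coordinates. The choice of parameters found above admits such floats, obtained by rounding down to $r+1$ significant bits.

The check takes polynomial time. By (F1) it is a fixed Boolean combination of sign conditions on fixed integer polynomials in the floats and $\eta$. Each of these polynomials evaluates to a sum of a bounded number $s$ of floats. If the largest summand in absolute value exceeds $s$ times the second largest, it determines the sign. Otherwise their exponents differ by a polynomially bounded amount, so we add them exactly and repeat.

For a truth assignment $x$ to the ground roots, let $w(x)$ be the product of the corresponding floats. It can be computed exactly as a float. Every choice of parameters satisfying (8) has

$$(1-n\eta)\,\mathbb{P}(x)\le w(x)\le\mathbb{P}(x).$$

Using $\mathsf{NP}$ queries, reject if $w(x)=0$ for all $x$ satisfying $\mathbf{E}$. Otherwise find by binary search the integer $e$ with $2^{-e-1}<\max_{x\models\mathbf{E}}w(x)\le2^{-e}$. For $x\models\mathbf{E}$ the integer $\lfloor2^{e+r}w(x)\rfloor$ is at most $2^r$. So a $\#\mathsf{P}$ oracle gives its sum $A$ over assignments satisfying $Q\wedge\mathbf{E}$, and its sum $B>0$ over those satisfying $\mathbf{E}$. Accept exactly when $A/B>\gamma+\varepsilon/2$.

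To verify this, take any parameters satisfying (8), and let $A^*=2^{e+r}\mathbb{P}(Q\wedge\mathbf{E})$ and $B^*=2^{e+r}\mathbb{P}(\mathbf{E})$. Since $B^*>2^{r-1}$,

$$0\le A^*-A\le B^*-B\le n\eta B^*+2^n\le\frac\varepsilon2B^* .$$

Thus $A^*/B^*$ is a convex combination of $A/B$ and a number in $[0,1]$, where the latter has weight at most $\varepsilon/2$. Hence $|A/B-\mathbb{P}(Q|\mathbf{E})|\le\varepsilon/2$. It follows that some guess is accepted when $\overline{\mathbb{P}}(Q|\mathbf{E})>\gamma+\varepsilon$, and that acceptance implies $\overline{\mathbb{P}}(Q|\mathbf{E})>\gamma$. □

## 6 Conclusion

We have extended the $\mathsf{NP}^{\mathsf{PP}}$-completeness theorem of Cozman and Mauá to a classification of all schemes of the form (2) that have an imprecise indexed type. The deciding property is geometric and can be tested on two individuals: polytopes give $\mathsf{NP}^{\mathsf{PP}}$-completeness, and any curvature in an indexed type gives $\exists\mathbb{R}^{\Sigma}$-completeness. So sharing a probability along one argument of a binary relation makes exact inference harder than under the decoupled semantics, unless the two classes coincide. We have not separated these classes, and Theorem 3 shows that the distinction disappears once a tolerance written in binary is allowed.

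Several questions remain. Our dichotomy concerns schemes, and individual networks following a curved scheme may be easy. It would be useful to know which sub-Boolean languages and description logics retain the hardness. One could also study constraints that link different blocks, such as $\theta(x,y)\le\theta'(x)$. Membership in $\exists\mathbb{R}^{\Sigma}$ follows for them by the same argument, but we do not have a classification.
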